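# The second-order term in adaptive game playing

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a player who faces an unknown matrix game round after round. The matrix has $n$ rows, its entries are losses in $[0,1]$, and its value is known to be at most $u$. On each round the player chooses a distribution over the rows and then sees the loss of every row against the opponent's move. Call the round *bad* if the player's expected loss is at least $u+\epsilon$. We ask how many bad rounds the player must accept.

Fix $0<u<u+\epsilon<1$, and let $D=\mathrm{RE}(u\,\|\,u+\epsilon)$ be the binary relative entropy. Freund and Schapire [6] showed that the answer lies between

$$\left\lfloor\frac{\ln n-5\ln\ln n}{D}\right\rfloor\qquad\text{and}\qquad\frac{\ln n}{D}.$$

The upper bound comes from their multiplicative weights algorithm vMW, and the lower bound from a matrix with independent random entries. There are two reasons to expect that vMW can be improved:

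- its analysis estimates a binomial tail by an exponential, which Freund's boost-by-majority method [5] avoids;
- its analysis needs only one row with small *total* loss, whereas the game has a mixed strategy with small loss on *every* round.

The first observation saves $(\ln\ln n)/(2D)$ rounds. Independent random matrices suggest that the second should save a further $(\ln\ln n)/D$.

In this paper we show that it does not. For fixed $u$ and $\epsilon$, the least number of bad rounds that a deterministic algorithm can guarantee is

$$\frac{\ln n-\frac12\ln\ln n}{D}+O(\ln\ln\ln n).$$

The lower bound is the main contribution. It uses a random matrix in which every entry has conditional mean $u+\epsilon$ given the earlier columns, but in which the rows are coupled so that their fluctuations cancel. We also show that the worst case of vMW has coefficient $0$ in place of $\frac12$, and that the independent matrices of [6] cannot give a coefficient below $\frac32$. Thus neither the algorithm nor the hard instance of [6] is optimal to second order.

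Section 2 sets up the problem and states the main theorem. Section 3 gives the upper bound. Section 4 discusses earlier work and a consequence for boosting. Section 5 reduces the lower bound to the existence of a certain random matrix, which is constructed in Section 6. Section 7 treats matrices with independent entries.

## 2 Counting bad rounds

We use the protocol of [6]. The matrix $\mathbf M$ has $n$ rows and entries in $[0,1]$. On round $t$ the learner chooses a mixed row strategy $\mathbf P_t$. The opponent, knowing $\mathbf P_t$, chooses any mixed column strategy $\mathbf Q_t$. The learner then observes $\mathbf M(i,\mathbf Q_t)$ for every $i$ and suffers loss $\mathbf M(\mathbf P_t,\mathbf Q_t)$. Algorithms are deterministic: $\mathbf P_t$ is a function of $n$, $u$, $\epsilon$ and the earlier observations.

Throughout, $u$ and $r=u+\epsilon$ are fixed with $0<u<r<1$, and

$$D=u\ln\frac ur+(1-u)\ln\frac{1-u}{1-r},\qquad \eta=\ln\frac{r(1-u)}{u(1-r)}.$$

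A round is bad if its loss is at least $r$. A matrix has value at most $u$ exactly when some convex combination of its rows has all coordinates at most $u$. Let $N(n)$ be the least $N$ such that some algorithm has at most $N$ bad rounds, against every opponent, on every such matrix with $n$ rows.

**Theorem 1** *There is a constant $C=C(u,\epsilon)$ such that, for all sufficiently large $n$,*

$$\frac{\ln n-\frac12\ln\ln n}{D}-C\ln\ln\ln n\;\le\;N(n)\;\le\;\frac{\ln n-\frac12\ln\ln n}{D}+C.$$

*The lower bound holds with a matrix of zeros and ones whose $t$th column is played on round $t$, every round being bad.*

Below, $c$ and $C$ denote positive constants that depend only on $u$ and $\epsilon$ and may change from line to line. The integer $T$ is always sufficiently large, and "with high probability" means with probability tending to one as $T\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

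For a binary string $x$, let $|x|$ be its number of ones, and let $B_p(x)$ be its probability under independent Bernoulli($p$) trials. For $x\in\{0,1\}^T$,

$$B_u(x)=B_r(x)\exp\big(DT-\eta(|x|-uT)\big).\tag{1}$$

By Stirling's formula, for each fixed $a$ and all large $k$,

$$\Pr[\mathrm{Bin}(k,u)=j]\le \frac C{\sqrt k}\ \text{ for all }j,\qquad \Pr[\mathrm{Bin}(k,u)=j]\ge\frac{c(a)}{\sqrt k}\ \text{ if }|j-uk|\le a\sqrt k.\tag{2}$$

The uniform distribution on a *slice* $\{x\in\{0,1\}^T:|x|=j\}$ is $B_{j/T}$ conditioned on an event of probability at least $1/(T+1)$. So if $x$ is uniform on a slice and $z\perp\mathbf 1$, Hoeffding's inequality [9] gives

$$\Pr\big[|\langle z,x\rangle|\ge a\big]\le2(T+1)\exp(-2a^2/\|z\|^2).\tag{3}$$

## 3 The upper bound

The algorithm is boost-by-majority [5] in the potential form of Schapire [12]. To allow fractional losses we end with a convex hinge rather than a threshold, as in the tail inequalities of Bentkus [2]. The argument is standard, and we include it for completeness.

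Fix $T$, and for $0\le t\le T$ define

$$\Phi_t(y)=\mathrm E\big[(uT+1-y-\mathrm{Bin}(T-t,r))_+\big].$$

The algorithm ignores rounds that are not bad. Suppose there have been $t-1<T$ bad rounds, on which row $i$ has accumulated loss $y_i$. The algorithm gives row $i$ probability proportional to

$$w_i=\Phi_t(y_i)-\Phi_t(y_i+1)\ge0,$$

and plays arbitrarily if all these weights vanish.

**Theorem 2** *For a suitable $T=(\ln n-\frac12\ln\ln n)/D+O(1)$, this algorithm has fewer than $T$ bad rounds on every game with $n$ rows and value at most $u$.*

**Proof:** Let $a_i$ be the loss of row $i$ on the $t$th bad round, so that $\sum_iw_ia_i\ge r\sum_iw_i$. Since $\Phi_t$ is convex,

$$\sum_i\Phi_t(y_i+a_i)\le\sum_i\big(\Phi_t(y_i)-a_iw_i\big)\le\sum_i\big(\Phi_t(y_i)-rw_i\big)=\sum_i\Phi_{t-1}(y_i).$$

Suppose that $T$ bad rounds occur. The value is at most $u$, so some row has total loss at most $uT$ on these rounds. Hence $1\le n\Phi_0(0)$. By Eqs. (1) and (2),

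$$\Phi_0(0)\le\frac{Ce^{-DT}}{\sqrt T}\sum_{j<uT+1}(uT+1-j)e^{\eta(j-uT)}\le\frac{Ce^{-DT}}{\sqrt T}.$$

This is less than $1/n$ if the constant in the choice of $T$ is large enough. ■

Unlike vMW, this algorithm needs to know $\epsilon$. Its saving cannot be obtained by analyzing vMW more carefully.

**Proposition 3** *There is a game with $n$ rows and value at most $u$ on which vMW, started from the uniform distribution, has $(\ln n)/D-O(1)$ bad rounds.*

**Proof:** On a round with loss exactly $r$, vMW multiplies the probability of a row with loss $a$ by $e^{-\eta a}$ and divides by a normalizer $Z_t$.

Give row 1 loss $u$ on every round, and let $w_t$ be its probability. As long as $w_t$ is below a small constant $c_0$, choose the rest of the column as follows. Go through the other rows in order of increasing cumulative loss, assigning ones, then one fractional entry, then zeros, so that the learner's loss is exactly $r$. The cumulative losses of these rows stay within $1$ of each other, so each has probability at most $C/n$.

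For a binary column with loss $r$, the normalizer would be $Z=(1-r)/(1-u)$. Only two of our entries are fractional, so $Z-w_t-C/n\le Z_t\le Z$. Since $e^{-\eta u}/Z=e^D$,

$$D\le\ln(w_{t+1}/w_t)\le D+C(w_t+1/n).$$

By the first inequality, the process lasts $O(\ln n)$ rounds and $\sum_tw_t=O(1)$. By the second, $w_t$ needs $(\ln n)/D-O(1)$ rounds to grow from $1/n$ to $c_0$. ■

## 4 Relation to boosting and to earlier lower bounds

The closest earlier result is Theorem 11 of Freund and Schapire [6], which we both sharpen and use. Klein and Young [11] proved related lower bounds for packing and covering algorithms, also using independent random entries. Grønlund, Larsen and Mathiasen [7] proved bounds of this kind for the margins of voting classifiers. Bullins, Guzmán, Martínez-Rubio and Molina [3] study general online games in which the comparator is charged its largest loss. These three papers allow the accuracy to vary, but they concern orders of magnitude and do not determine second-order terms.

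Boost-by-majority is known to be optimal in several senses; see Freund [5], Schapire [12], and Wang and Kohn [14]. Those results concern the fraction of misclassified examples when examples are plentiful. They leave open whether, on a finite sample, a booster can finish sooner by choosing the weights of its vote at the end, for instance by linear programming. Theorem 1 limits that saving to $O(\ln\ln\ln n)$ rounds.

**Corollary 4** *Fix $0<\gamma<\frac12$ and let $D=-\frac12\ln(1-4\gamma^2)$. Against any deterministic booster on $n$ examples, an unrestricted weak learner can return $(\ln n-\frac12\ln\ln n)/D-O(\ln\ln\ln n)$ successive hypotheses, each with weighted accuracy at least $\frac12+\gamma$, such that no vote of them with nonnegative weights has positive margin on every example.*

**Proof:** Apply Theorem 1 with $u=\frac12$ and $\epsilon=\gamma$. Let hypothesis $t$ be correct on example $i$ exactly when $\mathbf M(i,t)=1$. Under a minmax row strategy, every hypothesis has accuracy at most $\frac12$. So every vote has average margin at most zero. ■

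Whether a random matrix has small value is a question about random convex hulls. Dyer, Füredi and McDiarmid [4] studied exponential thresholds for hulls of random binary vectors. Hayakawa, Lyons and Oberhauser [8] showed that the number of independent samples needed to capture a point of halfspace depth $\alpha$ in $\mathbb R^T$ lies between the orders $1/\alpha$ and $T/\alpha$. A factor of $T$ in the number of rows is also what separates the coefficients $\frac12$ and $\frac32$ here.

Our construction borrows from coding with feedback. The random arcs of Section 6.1 adapt Horstein's scheme [10], in a randomized form like that of Shayevitz and Feder [13]. The rounding in Lemma 6 is the familiar vertex argument behind the Shapley–Folkman lemma and the theorem of Beck and Fiala [1].

## 5 From a random matrix to an opponent

Call a random matrix of zeros and ones *fair* if, for every $t$, each entry of column $t$ has conditional expectation $r$ given all of columns $1,\dots,t-1$. Entries in the same column may be dependent.

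Each row of a fair matrix with $T$ columns has law $B_r$. Therefore order $\sqrt T e^{DT}$ rows are needed just to have a constant chance that one of them has at most $uT$ ones. The next theorem says that hardly more are needed to make the value at most $u$.

**Theorem 5** *There is a fair matrix with $T$ columns and at most $(\ln T)^C\sqrt T\,e^{DT}$ rows whose value is at most $u$ with high probability.*

We prove this in Section 6. A fair matrix gives the learner loss $r$ only in expectation. To make every round bad, we run many copies and give up two of them per round.

**Lemma 6** *Suppose that a fair $k\times T$ matrix has value at most $u$ with probability at least $\frac12$, and let $n\ge6Tk$. Against any algorithm on $n$ rows, the opponent can play $T$ binary columns so that every round is bad and there are $T$ disjoint blocks of rows, each forming a matrix of value at most $u$.*

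**Proof:** Form $6T$ disjoint blocks of $k$ rows, all initially *live*. Rows outside live blocks receive loss $1$. The history of each live block will always be one that the fair matrix produces with positive probability. Let the *score* of a live block be the conditional probability, given its history, that the fair matrix has value at most $u$. The total score is initially at least $3T$.

Consider a round with $g$ live blocks, after $\mathbf P_t$ has been chosen. Suppose we assign to each live block a distribution over its possible next columns. The expected loss and the expected new total score are linear functions of this assignment. The true conditional distributions give expected loss at least $r$ and preserve the total score.

The assignments that give these same two expectations form a nonempty polytope, defined by nonnegativity and $g+2$ equations. A vertex has at most $g+2$ positive coordinates, so it prescribes a single column for all but at most two blocks.

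Play the prescribed columns. Give the exceptional blocks loss $1$ and declare them no longer live. The loss is still at least $r$, and the total score falls by at most $2$. After $T$ rounds the total score is at least $T$, and every score is $0$ or $1$. ■

The copies cost a factor of $6T$ in the number of rows. We recover almost all of it by continuing the game with the surviving blocks as rows. For this we use the following result.

> **Theorem 11 of [6].** For every sufficiently large $k$ and every algorithm, there is a matrix with $k$ rows and value at most $u$, and a sequence of column strategies, for which the first $\lfloor(\ln k-5\ln\ln k)/D\rfloor$ rounds are bad.

The matrix constructed there is binary, and its $t$th column is played on round $t$.

**Proof of Theorem 1:** The upper bound is Theorem 2. For the lower bound, take $C$ from Theorem 5, and let $T$ be the largest integer with $6T(\ln T)^C\sqrt T e^{DT}\le n$. Then

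$$DT=\ln n-\tfrac32\ln T-O(\ln\ln T),\qquad\ln T=\ln\ln n+O(1).$$

Play $T$ rounds as in Lemma 6. From then on, give all rows in each of the $T$ resulting blocks a common loss, and give all other rows loss $1$.

The learner now induces an algorithm for games with $T$ rows: add up its probabilities within each block and normalize, using the uniform distribution if the total is zero. A round that is bad for the induced algorithm is bad for the learner. The quoted theorem therefore supplies $\lfloor(\ln T-5\ln\ln T)/D\rfloor$ further bad rounds.

Mix the blocks according to a minmax strategy of this second game. Within each block, use its minmax strategy for the first $T$ columns. The resulting strategy has loss at most $u$ on every column played. The number of bad rounds is

$$T+\left\lfloor\frac{\ln T-5\ln\ln T}{D}\right\rfloor=\frac{\ln n-\frac12\ln\ln n}{D}-O(\ln\ln\ln n).\qquad■$$

## 6 Constructing the random matrix

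Write $\ell=\ln T$ and $K=\lceil\ell^{12}\rceil$. The good mixed strategy will put almost all its weight on $K$ rows, called *leaders*, each with slightly fewer than $uT$ ones. Their average fluctuates around $u$ by about $K^{-1/2}$ in each column, and this fluctuation must be cancelled.

For the cancellation we use rows with $uT+O(\ell)$ ones. By Eq. (1), polynomially many of these are available. We can afford to give them total weight about $1/\ell$. If they were independent of the leaders, that would be far too little to cancel an error of norm $\sqrt{T/K}$.

We therefore arrange that a leader's entry in column $s$ is nearly determined $O(\ell)$ rounds later, long before it is known which row the leader is (Section 6.1). A second family of rows, the *followers*, reacts to this information as it arrives (Section 6.2). The remaining error has small Euclidean norm, and independent rows remove it (Section 6.3).

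### 6.1 The leaders

We first specify the law of a leader. It is essentially sampling without replacement, modified to keep all conditional probabilities away from $0$ and below $r$. For a large constant $C_0$, put

$$k_0=\lceil C_0\ln\ell\rceil,\qquad m=\lfloor uT\rfloor-2k_0,\qquad I=\Big[\frac u2,\frac{u+r}2\Big].$$

For a string $y$ of length $t-1$, let

$$p(y)=\frac{m-|y|}{T-t+1},\qquad q(y)=\begin{cases}p(y)&\text{if }t\le T-k_0\text{ and }p(y)\in I,\\ u&\text{otherwise.}\end{cases}$$

Let $\mu$ be the law on $\{0,1\}^T$ under which the bit following a prefix $y$ is $1$ with probability $q(y)$. We also write $\mu(y)$ for the probability of a prefix. Call $x$ *regular* if $p(x_{<t})\in I$ for all $t\le T-k_0$.

**Lemma 7** *Let $X$ have law $\mu$, and put $q_t=q(X_{<t})$. If $C_0$ is large enough, then:*

1. *$X$ is regular with probability at least $1-K^{-2}$;*
2. *every regular $x$ satisfies $|x|\le uT-k_0$ and $\mu(x)\le HB_r(x)$, where $H=\ell^C\sqrt Te^{DT}$;*
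3. *$\sum_t\mathrm E(q_t-u)^2\le C\ell$ and $\sum_t(\mathrm Eq_t-u)^2\le1/K$.*

**Proof:** The calculation is given in Appendix A. ■

Next we generate random arcs $A_1,\dots,A_T$ of the circle $\mathbb R/\mathbb Z$. They assign to each point $\theta$ the string $x(\theta)$ with $x_t(\theta)=1$ exactly when $\theta\in A_t$. Let $\mathcal F_t$ be generated by the first $t$ arcs. Let $\pi_t$ be the measure on the circle with density

$$\frac{\mu(x_{\le t}(\theta))}{B_r(x_{\le t}(\theta))},$$

so that $\pi_0$ is uniform.

To generate $A_t$, put

$$\kappa_t(\theta)=\frac{r-q(x_{<t}(\theta))}{r(1-r)},$$

which lies between two positive constants. Let $\sigma_t$ be the probability measure proportional to $\kappa_t\,d\pi_{t-1}$. Draw a point from $\sigma_t$, and let $A_t$ be the arc that starts there and has $\sigma_t$-measure $r$. Then

$$\Pr[\theta\in A_t\mid\mathcal F_{t-1}]=r\ \text{ for every }\theta,\qquad\int\kappa_t(x_t-r)\,d\pi_{t-1}=0.\tag{4}$$

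On round $t$ the density is multiplied by $q/r$ on $A_t$ and by $(1-q)/(1-r)$ elsewhere. Equivalently,

$$d\pi_t=\big(1-\kappa_t(x_t-r)\big)\,d\pi_{t-1}.\tag{5}$$

By Eq. (4), every $\pi_t$ is a probability measure, and its density at each point is a martingale in $t$.

Given all the arcs, draw $\theta^*$ from $\pi_T$, and define the leader to be $X=x(\theta^*)$. By the martingale property, the conditional law of $\theta^*$ given $\mathcal F_t$ is $\pi_t$. For $y$ of length $t-1$, it follows that

$$\Pr[X_{\le t}=y1\mid\mathcal F_{t-1}]=r\cdot\frac{q(y)}r\cdot\Pr[X_{<t}=y\mid\mathcal F_{t-1}].$$

Thus $X$ has law $\mu$. Also $\mathrm E[X_s\mid\mathcal F_t]=\pi_t(A_s)$ for $t\ge s$. For $t>s$ define

$$\Delta_{s,t}=\pi_t(A_s)-\pi_{t-1}(A_s).$$

This variable is $\mathcal F_t$-measurable, lies in $[-1,1]$, and has mean zero given $\mathcal F_{t-1}$.

**Lemma 8** *There is an integer $L=O(\ell)$ such that the vector $Z$ defined by*

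$$X_s-u=\sum_{s<t\le\min(s+L,T)}\Delta_{s,t}+Z_s$$

*satisfies $\mathrm E\|Z\|^2\le C\ell$ and $\|\mathrm EZ\|^2\le1/K$.*

**Proof:** We first show that $\pi_t(A_s)$ approaches $0$ or $1$ exponentially fast. Let $g(a)=\sqrt{a(1-a)}$. We claim that, for $t>s$,

$$\mathrm E\big[g(\pi_t(A_s))\mid\mathcal F_{t-1}\big]\le(1-c)\,g(\pi_{t-1}(A_s)).\tag{6}$$

Condition on $\mathcal F_{t-1}$. Let $S$ be either $A_s$ or its complementary arc, chosen so that $a=\pi_{t-1}(S)\le\frac12$. Put $a'=\pi_t(S)$ and $\alpha=\sigma_t(S)$. The bounds on $\kappa_t$ give $\alpha\ge ca$ and $1-\alpha\ge c$. By Eq. (5),

$$a'-a=-\Big(\int\kappa_t\,d\pi_{t-1}\Big)\big(\sigma_t(S\cap A_t)-r\alpha\big).$$

Parametrize the circle so that $\sigma_t$ is uniform. As a function of the starting point of $A_t$, the overlap $\sigma_t(S\cap A_t)$ is a convolution of the indicators of two arcs, of lengths $\alpha$ and $r$. Its first Fourier coefficient has modulus $\sin(\pi\alpha)\sin(\pi r)/\pi^2\ge ca$. By Parseval's identity, $\mathrm{Var}(a')\ge ca^2$.

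We also have $\mathrm Ea'=a$ and $a'\le a/(1-r)$. Since $g''=-1/(4g^3)$, it follows that $g''\le-ca^{-3/2}$ between $a$ and $a'$. Taylor's theorem gives $\mathrm Eg(a')\le g(a)-c\sqrt a$, which proves Eq. (6).

Because $X_s$ is binary and $g^2\le g\le1$, Eq. (6) implies

$$\mathrm E\big(X_s-\pi_t(A_s)\big)^2=\mathrm E\,g(\pi_t(A_s))^2\le(1-c)^{t-s}.\tag{7}$$

Choose $L=O(\ell)$ with $(1-c)^L\le1/T$. By telescoping,

$$Z_s=\big(X_s-\pi_{\min(s+L,T)}(A_s)\big)+\big(\pi_s(A_s)-u\big).$$

By Eq. (7), the second moments of the first term sum to at most $L+1$.

For the second term, use the identity

$$\frac{xq}r-u=\frac{(q-u)(x-u)}{\epsilon}+\frac{u}{r\epsilon}(r-q)(x-r)$$

with $x=x_s(\theta)$ and $q=q(x_{<s}(\theta))$, and integrate against $\pi_{s-1}$. The left side gives $\pi_s(A_s)-u$, and the last term gives zero by Eq. (4). Jensen's inequality then yields

$$\mathrm E(\pi_s(A_s)-u)^2\le\epsilon^{-2}\,\mathrm E(q_s-u)^2.$$

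Finally, $\mathrm EZ_s=\mathrm EX_s-u=\mathrm Eq_s-u$. Both conclusions now follow from part 3 of Lemma 7. ■

A *leader group* consists of $\lceil\ell H\rceil$ rows $x(\theta_i)$, where the points $\theta_i$ are uniform and independent of each other and of the arcs.

**Lemma 9** *Without changing its joint law with the arcs, the leader can be chosen so that, with probability at least $1-4K^{-2}$, it is regular and is one of the rows of its group.*

**Proof:** Condition on the arcs. The rows are independent with some law $\nu$, and the leader must have law $\rho=\nu\mu/B_r$. Let $h$ be the $\rho$-probability of the regular strings.

Mark each regular row $x$ independently with probability $\mu(x)/(HB_r(x))$, which is at most $1$ by Lemma 7. Each row is then marked with probability $h/H$, and a marked row has law $\rho$ conditioned on being regular.

With probability $h$, take the first marked row as the leader, using a fresh draw from that conditional law if no row is marked. With probability $1-h$, draw from $\rho$ conditioned on not being regular. The result has law $\rho$.

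By Lemma 7, $\mathrm E(1-h)\le K^{-2}$. So the probability of failure is at most

$$\mathrm E(1-h)+\Pr[h<\tfrac12]+e^{-\ell/2}\le4K^{-2}.\qquad■$$

Our matrix contains $K$ independent leader groups, each with its own arcs. From now on $\mathcal F_t$ is generated by the first $t$ arcs of all groups, and a bar denotes an average over the groups. By Lemma 9, with high probability all the leaders are regular rows of the matrix, and then

$$\langle\bar X-u\mathbf 1,\mathbf 1\rangle\le-k_0.\tag{8}$$

By Lemma 8 and independence, $\mathrm E\|\bar Z\|^2\le C\ell/K$.

The followers need increments that are always small, so we truncate. Let $\Delta'_{s,t}$ equal $\bar\Delta_{s,t}$ if $|\bar\Delta_{s,t}|\le\ell^{-5}$, and zero otherwise. Put

$$\Gamma_{s,t}=\Delta'_{s,t}-\mathrm E[\Delta'_{s,t}\mid\mathcal F_{t-1}],\qquad G_s=\sum_{s<t\le\min(s+L,T)}\Gamma_{s,t}.$$

Then $\Gamma_{s,t}$ is $\mathcal F_t$-measurable, has mean zero given $\mathcal F_{t-1}$, and satisfies $|\Gamma_{s,t}|\le2\ell^{-5}$. By Hoeffding's inequality,

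$$\mathrm E(\bar\Delta_{s,t}-\Gamma_{s,t})^2\le\Pr\big[|\bar\Delta_{s,t}|>\ell^{-5}\big]\le2e^{-\ell^2/2}.$$

Hence $\mathrm E\|\bar X-u\mathbf 1-G\|^2\le C\ell^{-11}$, and with high probability

$$\|\bar X-u\mathbf 1-G\|\le\ell^{-3}.\tag{9}$$

### 6.2 The followers

We now build rows that cancel $G$. We first record when the mean of a distribution can be approximated by mixing sampled rows.

**Lemma 10** *Let $\nu$ and $\rho$ be distributions on $\{0,1\}^T$ with $\rho\le T^{-9}e^{DT}\nu$. With probability at least $1-e^{-T}$, the convex hull of $\lceil e^{DT}\rceil$ independent draws from $\nu$ contains a point within $T^{-2}$ of $\mathrm{mean}(\rho)$ in every coordinate.*

**Proof:** Keep a draw $x$ with probability $T^9e^{-DT}\rho(x)/\nu(x)$. The number kept is binomial with mean at least $T^9$, so it is at least $T^8$ except with probability $e^{-cT^9}$. The kept draws are independent with law $\rho$. Apply Hoeffding's inequality to each coordinate of their average. ■

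Partition the pairs $(s,t)$ with $1\le s<t\le\min(s+L,T)$ into $3L$ classes, according to $d=t-s$ and the residue of $\lfloor s/d\rfloor$ modulo $3$. Since $\lfloor t/d\rfloor=\lfloor s/d\rfloor+1$, the pairs in a class are disjoint. Moreover, at least $T/4$ coordinates belong to no pair of the class.

For each class $e$, the matrix contains $\lceil e^{DT}\rceil$ follower rows, independent given the arcs. Put

$$w=\ell^{-4},\qquad\kappa=\frac{\epsilon}{r(1-r)},\qquad\lambda_{s,t}=\frac{\Gamma_{s,t}}{w\kappa u(1-u)}.$$

A follower $x$ of class $e$ is generated from left to right. If $(s,t)$ is a pair of the class, then $x_t=1$ with probability

$$f=r+\lambda_{s,t}(x_s-u).\tag{10}$$

This lies in $(0,1)$ because $|\lambda_{s,t}|\le C/\ell$. Every other bit is an independent Bernoulli($r$) variable. Let $\nu_e$ be the law of such a row given $\mathcal F_T$.

Since $\lambda_{s,t}$ has conditional mean zero, the rule (10) preserves fairness. Its purpose is to change which values of the *earlier* bit $x_s$ are found among rows with few ones. We use the rows with exactly

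$$m'=\lceil uT+10\ell/\eta\rceil$$

ones. By Eq. (1), $B_u\le T^{-10}e^{DT}B_r$ on this slice.

**Lemma 11** *With high probability there are distributions $\rho_e$, determined by the arcs and supported on the slice $|x|=m'$, such that $\rho_e\le T^{-9}e^{DT}\nu_e$ for every $e$ and*

$$\Big\|G+w\sum_e\big(\mathrm{mean}(\rho_e)-u\mathbf 1\big)\Big\|\le3Lw\sqrt\ell.$$

**Proof:** Define $\tau_e=\nu_eB_u/B_r$. This measure is a product over the pairs of the class and the unpaired coordinates. Each unpaired coordinate is Bernoulli($u$). The factor belonging to a pair $(s,t)$ is

$$\tau_e(x_s,1)=B_u(x_s)\,f\,\frac ur,\qquad\tau_e(x_s,0)=B_u(x_s)\,(1-f)\,\frac{1-u}{1-r}.$$

The sum of these two quantities is $B_u(x_s)\big(1-\kappa\lambda_{s,t}(x_s-u)\big)$. Thus the factor has total mass one, and under it

$$\mathrm Ex_t=u,\qquad\mathrm Ex_s=u-\kappa\lambda_{s,t}u(1-u)=u-\Gamma_{s,t}/w.$$

So each $\tau_e$ is a probability distribution, and we have the exact cancellation

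$$w\sum_e\big(\mathrm{mean}(\tau_e)-u\mathbf 1\big)=-G.\tag{11}$$

It remains to condition on the slice. The mean of $|x|$ under $\tau_e$ is $uT-w^{-1}\sum_{(s,t)\in e}\Gamma_{s,t}$. Each $t$ occurs at most once in this sum, so its terms are martingale differences. By Chebyshev's inequality, the mean is within $\sqrt T$ of $uT$ except with probability $4\ell^{-2}$. There are $O(\ell)$ classes, so with high probability this holds for all of them. Assume that it does.

Under $\tau_e$, the sum of the paired coordinates has variance at most $T$. It is therefore within $2\sqrt T$ of its mean with probability at least $\frac34$. In that case, $|x|=m'$ requires the unpaired coordinates to have a specified sum within $4\sqrt T$ of their mean. There are at least $T/4$ of them, so Eq. (2) gives

$$\tau_e(|x|=m')\ge c/\sqrt T\ge1/T.$$

Let $\rho_e$ be $\tau_e$ conditioned on $|x|=m'$. Then $\rho_e\le T\tau_e$, and hence $\rho_e\le T^{-9}e^{DT}\nu_e$.

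For a unit vector $a$, put $Y=\langle a,x-\mathrm{mean}(\tau_e)\rangle$. Under $\tau_e$ this is a sum of independent centered variables whose squared ranges total at most $2$. By Jensen's inequality and Hoeffding's lemma, for $\xi>0$,

$$\xi\,\mathrm E_{\rho_e}Y\le\ln\mathrm E_{\rho_e}e^{\xi Y}\le\ell+\xi^2/4.$$

Taking $\xi=2\sqrt\ell$ shows that $\|\mathrm{mean}(\rho_e)-\mathrm{mean}(\tau_e)\|\le\sqrt\ell$. Together with Eq. (11), this proves the lemma. ■

### 6.3 Removing the remaining error

The last part of the matrix consists of $\lceil e^{DT}\rceil$ *plain* rows with law $B_r$, independent of each other and of everything else.

**Lemma 12** *If $z\perp\mathbf 1$ and $\|z\|\le1/\ell$, there is a distribution $\rho_0\le T^{-9}e^{DT}B_r$ whose mean is within $T^{-2}$ of $(m'/T)\mathbf 1+z$ in every coordinate.*

**Proof:** Let $U$ be uniform on the slice $|x|=m'$. Its covariance is $\omega$ times the orthogonal projection onto $\mathbf 1^\perp$, where

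$$\omega=\frac{m'(T-m')}{T(T-1)}\ge c.$$

Therefore the signed measure $(1+\langle z,x\rangle/\omega)\,U(x)$ has total mass one and mean $(m'/T)\mathbf 1+z$. Restrict it to the set where $|\langle z,x\rangle|\le\omega$, and normalize to obtain $\rho_0$.

By Eq. (3), the discarded set has $U$-probability at most $2(T+1)e^{-c\ell^2}$. The density of the signed measure with respect to $U$ is $O(\sqrt T)$. So the mass and the mean change by less than any fixed negative power of $T$, and $\rho_0\le3U$. Finally, Eqs. (1) and (2) give $U\le C\sqrt T\,T^{-10}e^{DT}B_r$. ■

**Proof of Theorem 5:** The number of rows is

$$K\lceil\ell H\rceil+(3L+1)\lceil e^{DT}\rceil\le\ell^C\sqrt Te^{DT}.$$

To check fairness, condition on $\mathcal F_{t-1}$, on the points $\theta_i$ of all leader groups, and on the first $t-1$ columns. The new arcs have the same law as they have given $\mathcal F_{t-1}$ alone. An entry of column $t$ in a leader group has conditional mean $r$ by Eq. (4). The same holds for followers by Eq. (10), and for plain rows by independence.

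We now bound the value. With high probability, all leaders are rows of the matrix, and Eqs. (8) and (9) and the conclusion of Lemma 11 hold. Put

$$R=(\bar X-u\mathbf 1)+w\sum_e\big(\mathrm{mean}(\rho_e)-u\mathbf 1\big).$$

Then

$$\|R\|\le\ell^{-3}+3Lw\sqrt\ell\le\ell^{-2},\qquad\langle R,\mathbf 1\rangle\le-k_0+3Lw(m'-uT)\le-k_0+1.$$

Let $z$ be the projection of $-\ell R$ onto $\mathbf 1^\perp$. It is independent of the plain rows and has norm at most $1/\ell$. Take $\rho_0$ from Lemma 12. Since $(m'-uT)/\ell\le C$ and $k_0\to\infty$, we have, coordinatewise,

$$R+\frac1\ell\Big(\frac{m'}T\mathbf 1+z-u\mathbf 1\Big)=\frac{\langle R,\mathbf 1\rangle+(m'-uT)/\ell}{T}\,\mathbf 1\le-\frac1T\,\mathbf 1.\tag{12}$$

Apply Lemma 10 to each follower class, given the arcs, and to the plain rows, given $z$. With high probability, each $\mathrm{mean}(\rho_e)$ and the vector $(m'/T)\mathbf 1+z$ can be replaced by a convex combination of actual rows, with error at most $2T^{-2}$ per coordinate. These replacements change the left side of Eq. (12) by at most $2(3Lw+1/\ell)T^{-2}<1/T$ per coordinate.

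We obtain a nonnegative combination of the vectors $x-u\mathbf 1$, over rows $x$ of the matrix, all of whose coordinates are negative. Normalizing its coefficients gives a mixed strategy with loss below $u$ on every column. ■

## 7 The limit of independent entries

The proof in [6] relies on a matrix of independent Bernoulli($r$) entries having value at most $u$ with high probability. We show that this fails for $T=\lfloor(\ln n-a\ln\ln n)/D\rfloor$ columns whenever $a<\frac32$. Some dependence between the rows is therefore necessary in Theorem 5.

**Theorem 13** *Fix $0<\delta<1$. If $n\le T^{3/2-\delta}e^{DT}$, then an $n\times T$ matrix of independent Bernoulli($r$) entries has value greater than $u$ with high probability.*

**Proof:** We perturb the uniform column strategy so that it defeats the few rows with small sums. Call $|x|-uT$ the *excess* of a row $x$. By Eqs. (1) and (2), the expected number of rows with excess $j$ is at most $CT^{1-\delta}e^{\eta j}$.

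Put $j_0=\delta\ell/(2\eta)$ and $j_1=\ell/\eta$, where again $\ell=\ln T$. By Markov's inequality, with high probability:

- no row has excess below $-j_1$;
- the set $S$ of rows with excess at most $j_0$ has size at most $T^{1-\delta/4}$;
- for every $j$, at most $T^3e^{\eta j}$ rows have excess $j$.

Condition on row sums with these properties. The rows $x^i$ are then independent and uniform on their slices. If $S$ is empty, the uniform column strategy proves the theorem. Otherwise put $y^i=x^i-(|x^i|/T)\mathbf 1$ for $i\in S$. We claim that with high probability

$$\Big\|\sum_{i\in S}a_iy^i\Big\|\ge c\sqrt T\qquad\text{for every unit vector }a\in\mathbb R^S.\tag{13}$$

Fix $a$, and suppose first that each row $i\in S$ had independent Bernoulli entries with parameter $|x^i|/T=u+o(1)$. The $T$ coordinates of the centered sum would be independent, with variance at least $c$ and fourth moment at most $2$. By the Paley–Zygmund and Hoeffding inequalities, the bound for this $a$ would fail with probability at most $e^{-cT}$.

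Conditioning on the row sums multiplies this probability by at most $(T+1)^{|S|}$. The unit sphere has a $1/T$-net of size at most $(3T)^{|S|}$, and the linear map in Eq. (13) has norm at most $T$. Since $|S|\ln T=o(T)$, a union bound over the net proves the claim.

By Eq. (13), there is a vector $z$ in the span of the $y^i$ such that $\langle z,y^i\rangle=j_1+1$ for all $i\in S$ and

$$\|z\|\le\frac{(j_1+1)\sqrt{|S|}}{c\sqrt T}\le T^{-\delta/9}.$$

Since $z\perp\mathbf 1$, the vector $\mathbf Q=(\mathbf 1+z)/T$ is a mixed column strategy. A row $x$ with excess $j$ has loss $u+(j+\langle z,x\rangle)/T$ against $\mathbf Q$. This exceeds $u$ for every row in $S$.

The other rows are independent of $z$. By Eq. (3), the probability that any of them has loss at most $u$ is at most

$$\sum_{j>j_0}T^3e^{\eta j}\cdot2(T+1)\exp\big(-2j^2T^{2\delta/9}\big)=o(1).\qquad■$$

Theorem 1 leaves a gap of order $\ln\ln\ln n$. We do not know whether it can be reduced to a constant.

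## A Proof of Lemma 7

Let $Y$ be uniform on the slice $|y|=m$, and put $p_t=p(Y_{<t})$. This is the conditional probability that $Y_t=1$. It is also the fraction of ones among the last $k=T-t+1$ bits of $Y$. Hence $\mathrm Ep_t=m/T$ and $\mathrm{Var}(p_t)\le1/(4k)$.

Since $m/T\to u$ and $u$ is interior to $I$, Hoeffding's inequality for sampling without replacement [9] gives $\Pr[p_t\notin I]\le2e^{-ck}$. The constant $c$ does not depend on $C_0$.

Couple $X$ and $Y$ to agree until the first $t$ with $p_t\notin I$ or $t>T-k_0$. Summing the tail bound gives

$$\Pr[X\text{ is not regular}]\le Ce^{-ck_0},\qquad\Pr[q_t\ne p_t]\le Ce^{-ck}\quad\text{for }k>k_0.$$

The first bound proves part 1 when $C_0$ is large enough.

For part 3, the terms with $k\le k_0$ vanish, because there $q_t=u$. For $k>k_0$, the second bound gives

$$|\mathrm Eq_t-u|\le Ce^{-ck}+\frac{2k_0+1}T,\qquad\mathrm E(q_t-u)^2\le\frac1{4k}+\Big(\frac{2k_0+1}T\Big)^2+Ce^{-ck}.$$

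Summing over $k$ yields $\sum_t\mathrm E(q_t-u)^2\le C\ell$. It also yields

$$\sum_t(\mathrm Eq_t-u)^2\le Ce^{-ck_0}+Ck_0^2/T\le1/K,$$

again for $C_0$ large enough.

For part 2, fix $C_0$. Let $x$ be regular, and let $y$ be its prefix of length $T-k_0$. Regularity at $t=T-k_0$ gives $|x_{<t}|\le m-1$. Thus $|y|\le m$, and $|x|\le m+k_0\le uT-k_0$.

Along $y$ the rules $p$ and $q$ coincide, so $\mu(y)$ is the probability that $Y$ begins with $y$. The law of $Y$ is $B_r$ conditioned on having $m$ ones. Therefore, by Eqs. (1) and (2),

$$\frac{\mu(y)}{B_r(y)}\le\frac1{\Pr[\mathrm{Bin}(T,r)=m]}\le C\sqrt T\,e^{DT+\eta(2k_0+1)}.$$

Each of the last $k_0$ bits multiplies this ratio by at most $(1-u)/(1-r)$. Since $k_0=O(\ln\ell)$, we conclude that $\mu(x)\le\ell^C\sqrt Te^{DT}B_r(x)$. ■
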